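# Time-Uniform Convergence Results for the Particle PHD Filter

Claude

*Autonomous unpublished manuscript*

***Abstract*— The mean square error of the particle Probability Hypothesis Density (PHD) filter with $N$ particles is known to be at most $c_t/N$ at time $t$. Bounds in which $c_t$ does not grow have required low clutter together with high detection and birth rates. This article obtains such bounds in two further settings. Throughout, the importance ratios are bounded, the likelihoods are bounded relative to the clutter and birth intensities, and undetected mass decays. In the first setting, the data come from a stationary tracking model without spawning, with survival probability bounded away from one and a continuous sensor model on a compact observation space. The error is then uniform in time for every motion model, with no mixing assumption, once the birth and clutter intensities are scaled by a large enough common factor. In the second setting, the data are arbitrary apart from a moment bound on the number of measurements, and the transition kernel is dominated by the birth intensity and has mixing ratio $K$. The error is uniform in time if $K\le3$. This threshold is exact: for every $K>3$ there are a four-state model and a measurement sequence for which the largest error over time does not tend to zero with $N$.**

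## I. Introduction

The PHD filter of Mahler [1] tracks an unknown number of targets by propagating an intensity measure, and it is commonly implemented with particles [2]. Clark and Bell [3] proved that the particle approximation $D^N_t$ of the PHD $D_t$ satisfies

$$E\big[(D_t^N(\varphi)-D_t(\varphi))^2\big]\le c_t\,\frac{\|\varphi\|^2}{N}\tag{1}$$

for bounded $\varphi$. Their constant is multiplied at every scan by a factor that depends on the likelihoods and the number of measurements. Johansen *et al.* [4] obtained $L^r$ bounds and a central limit theorem, also at a fixed time. A tracker that runs indefinitely needs (1) with a constant that does not depend on $t$.

Caron, Del Moral, Doucet and Pace [5] proved uniform bounds for the recursion without observations. The closest earlier work is by Caron, Del Moral, Pace and Vo [6]. For constant model rates, they proved uniform bounds for the PHD filter when the clutter is small and the detection probability and birth rate are sufficiently high. For single-target filters with suitably bounded likelihoods, any finite mixing ratio is enough [7], [8], and one might expect the same of the PHD filter.

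We prove the following under the three standing conditions of Section V-A.

- Theorem 1 gives an explicit large-birth criterion of the kind in [6], with no restriction on the clutter.
- Theorem 2 treats data generated by a stationary model without spawning, with a continuous sensor model on a compact observation space. When the birth and clutter intensities are scaled up far enough, (1) holds uniformly in time. The motion model, the detection probability and the ratio of clutter to targets are arbitrary, and the survival probability need only be bounded away from one. Proposition 1 shows that the scaling cannot be dispensed with.
- Theorems 3 and 4 treat birth-dominated kernels with mixing ratio $K$, under a moment bound on the number of measurements. If $K\le3$, then (1) is uniform in time, with no need for low clutter or for high birth or detection rates. If $K>3$, uniform convergence can fail, and the worst growth factor of $c_t$ per scan is exactly $4(K-1)^2/(K+1)^2$.

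Several tools are borrowed. The decomposition into propagated local errors is that of [7] and [6]. The PHD update was identified with a step of the EM algorithm for emission tomography by Streit [9], and the entropy inequality that we use for that step goes back to [10], [11]. The coefficient $(K-1)/(K+1)$ is due to Birkhoff and Hopf [12], [13], and has been used for single-target filters, for example in [8]. Lemma 3 is a two-norm argument in the spirit of Doeblin and Fortet [14].

Sections II–IV give the notation, the model and the algorithm. Section V states the results, and the appendices prove them.

## II. Point Processes and Measures

Targets take values in a measurable space $\mathcal X$, for example $\mathbb R^d$. The intensity, or PHD, of a point process is the measure that assigns to each set the expected number of points in it.

We write $\mu(\varphi)=\int\varphi\,d\mu$, and $f\mu$ for the measure with density $f$ with respect to $\mu$. A kernel $\Phi$ acts on functions as $\Phi\varphi$ and on measures as $\mu\Phi$. All functions and kernels are measurable. The norm $\|\varphi\|$ is the supremum norm, and $\|\delta\|=\sup_{\|\varphi\|\le1}|\delta(\varphi)|$ is the total variation norm.

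Fix $r\ge2$. For a random signed measure, put

$$\|\delta\|_r=\sup_{\|\varphi\|\le1}E\big[|\delta(\varphi)|^r\big]^{1/r}.$$

We use two standard facts.

- If $X_1,\dots,X_m$ are independent, centred and bounded by $b$, then $\|\sum_iX_i\|_{L^r}\le C_rb\sqrt m$. This follows from the Marcinkiewicz–Zygmund inequality [15].
- If $\Pi$ is a Poisson process with finite intensity $\mu$, and $e^{|X|}$ is $\mu$-integrable, then $\log E\exp(\Pi(X)-\mu(X))=\mu(e^X-1-X)$. This is Campbell's formula [16].

## III. Multiple Target Tracking Model

At time $t$, new targets appear with intensity $\gamma_t$. A target at $x$ survives with probability $P_S(x)$, moves according to $f_t(dy|x)$, and spawns targets with intensity $b_t(dy|x)$. Put

$$\Phi_t(x,dy)=P_S(x)f_t(dy|x)+b_t(dy|x),\qquad \sigma=\sup_{t,x}\Phi_t(x,\mathcal X),$$

and assume $\sigma>0$.

A target is detected with probability $P_D(x)$, and then gives a measurement with density $g(z|x)$. Put $\nu=1-P_D$ and $\psi_z(x)=P_D(x)g(z|x)$. The clutter has intensity $\kappa(z)$. These functions may depend on $t$, which we suppress, and $\bar\nu$ is the supremum of $\nu$ over states and times.

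The measurements at time $t$, counted with multiplicity, form $Z_t$, and $Y_t=\sum_{z\in Z_t}\delta_z$.

### A. The PHD Filter

For a finite measure $\eta$, define

$$y_\eta(z)=\kappa(z)+\eta(\psi_z),\qquad \pi_z[\eta]=\frac{\psi_z\eta}{y_\eta(z)},\qquad G[\eta,Y]=\nu+\int\frac{\psi_z}{y_\eta(z)}\,Y(dz).$$

Terms with $y_\eta(z)=0$ are set to zero. Each $\pi_z[\eta]$ has mass at most one. The data update is

$$\Psi_t\eta=G[\eta,Y_t]\,\eta=\nu\eta+\int\pi_z[\eta]\,Y_t(dz).$$

Starting from a finite measure $D_0$, the PHD recursion [1] is

$$D_t=S_tD_{t-1},\qquad S_tD=\Psi_t(\gamma_t+D\Phi_t).\tag{2}$$

We write $S_{s,t}=S_t\circ\dots\circ S_{s+1}$, with $S_{t,t}$ the identity.

## IV. Particle PHD Filter Algorithm

The algorithm is that of [2], [3]. The particle numbers $N_t$ and $M_t$ may be chosen adaptively, provided that each is at least $N$. This includes the rule of [3], in which $N_t$ is proportional to the estimated number of targets, once that rule is kept from falling below $N$. The proposals $q_t$ and $p_t$ may depend on the data.

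**Step 0:** *Initialization.* Draw $N_0$ independent particles from $D_0/D_0(1)$, each with weight $D_0(1)/N_0$. They define $D_0^N$.

**Step 1:** *Prediction.* Move each particle $x$ independently according to $q_t(x,\cdot)$, and multiply its weight by $d\Phi_t(x,\cdot)/dq_t(x,\cdot)$. Draw $M_t$ further particles independently from $p_t$, with weights $M_t^{-1}d\gamma_t/dp_t$. Together they define $\eta^N_t$.

**Step 2:** *Update.* Reweight the particles to obtain $\Psi_t\eta_t^N$, and let $\hat T_t$ be its mass.

**Step 3:** *Resampling.* Draw $N_t$ independent particles from $\Psi_t\eta^N_t/\hat T_t$, each with weight $\hat T_t/N_t$. They define $D_t^N$. If $\hat T_t=0$, then $D_t^N=0$.

We also allow an optional *cap* in Step 1. If the total weight exceeds its conditional mean $\gamma_t(1)+D^N_{t-1}(\Phi_t1)$, all weights are scaled down to that total. The *prior proposals* are $p_t\propto\gamma_t$ and $q_t(x,\cdot)\propto\Phi_t(x,\cdot)$. With these the cap is never active.

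## V. Uniform Convergence for the Particle PHD Filter Algorithm

We study

$$\mathcal E_t=\|D^N_t-D_t\|_r .$$

When the data are random, the expectation is over both the data and the particles. For $r=2$, inequality (1) reads $\mathcal E_t^2\le c_t/N$. The letter $C$ denotes constants that depend on neither $t$ nor $N$.

### A. Criteria for Convergence

The following conditions hold throughout.

- **(C1)** The importance ratios satisfy $d\gamma_t/dp_t\le B_1$ and $d\Phi_t(x,\cdot)/dq_t(x,\cdot)\le B_2$.
- **(C2)** For all $t$ and $z\in Z_t$, we have $y_{\gamma_t}(z)>0$ and $\|\psi_z\|\le R\,y_{\gamma_t}(z)$.
- **(C3)** $\alpha:=\bar\nu a<1$, where $a=B_2$ without the cap and $a=\sigma$ with it.

Condition (C1) is assumed in [3], while (C2) and (C3) are additional. Condition (C2) holds, for instance, if $g$ is bounded and $\kappa$ is bounded away from zero. With the prior proposals or the cap, (C3) says that $\bar\nu\sigma<1$, so that undetected mass decays.

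Define

$$H_0=D_0(1),\qquad H_t=\bar\nu B_1+\alpha H_{t-1}+Y_t(1),\qquad \ell_t=(1+\sigma)(1+2RY_t(1)).\tag{3}$$

Let $\mathcal C_t$ be the set of positive measures of mass at most $H_t$. Prediction takes mass $m$ to mass at most $B_1+am$, both in (2) and in the algorithm. Hence $S_t$ maps $\mathcal C_{t-1}$ into $\mathcal C_t$, and $D_t^N\in\mathcal C_t$.

### B. Propagation of the Errors

In this subsection the data are fixed. Lemmas 0–3 hold when $Y_t$ is any finite positive combination of point masses.

Let $J_{s,t}(D)$ be the derivative of $S_{s,t}$ at $D$, computed in Appendix I. Put $\Lambda_{s,t}=\sup_{D\in\mathcal C_s}\|J_{s,t}(D)\|$, using the operator norm for total variation. Let $\Gamma_{s,t}$ be the least constant such that

$$\|S_{s,t}D'-S_{s,t}D\|_r\le\Gamma_{s,t}\|D'-D\|_r$$

for all deterministic $D\in\mathcal C_s$ and all random $D'\in\mathcal C_s$. Both $\Lambda$ and $\Gamma$ are submultiplicative over adjacent time intervals.

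**Lemma 0.** Put $\epsilon_t=C(1+H_{t-1})(1+H_t)$, with $H_{-1}=0$ and a suitable $C$. Then $\|D^N_0-D_0\|_r\le\epsilon_0/\sqrt N$. For $t\ge1$, conditionally on the algorithm up to time $t-1$,

$$\|D_t^N-S_tD^N_{t-1}\|_r\le\epsilon_t/\sqrt N .$$

**Lemma 1.** We have $\Lambda_{t-1,t}\le\ell_t$ and $\Gamma_{t-1,t}\le\ell_t$, and

$$\|D_t^N-D_t\|_r\le\frac1{\sqrt N}\sum_{s=0}^t\Gamma_{s,t}\,\epsilon_s.\tag{4}$$

Without a smoothing kernel, particle errors need not be small in total variation. The next lemma shows that stability in total variation is nevertheless enough.

**Lemma 2.** Let $0<\rho<1$. Suppose that $H_t\le H$ and $\Lambda_{s,t}\le C_0\rho^{t-s}$ for all $s\le t$ in some time interval. Then $\Gamma_{s,t}\le C_1\rho^{t-s}$ on that interval, where $C_1$ depends only on $C_0,\rho,H,R,\sigma$.

**Lemma 3.** Let $0<\rho<1$ and $D\in\mathcal C_s$, and suppose that $H_u\le H$ for $s\le u\le t$. Put $\eta_u=\gamma_u+(S_{s,u-1}D)\Phi_u$. If $\sigma\|G[\eta_u,Y_u]\|\le\rho^2$ for $s<u\le t$, then

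$$\|J_{s,t}(D)\|\le\Big(1+\frac{R\sigma H}{\rho(1-\rho)}\Big)\rho^{t-s}.$$

**Theorem 1.** Suppose that $\sup_t|Z_t|<\infty$ and

$$\sigma\,\sup_t\Big\|\nu+\sum_{z\in Z_t}\frac{\psi_z}{\kappa(z)+\gamma_t(\psi_z)}\Big\|<1.\tag{5}$$

Then $\sup_t\mathcal E_t\le C/\sqrt N$.

If the ratios $\sup\psi_z/\inf\psi_z$ are bounded, then (5) holds once the birth mass is large enough, whatever the clutter. However, the births must be large *relative to the data*. With $P_D=1$, constant $P_S$, and neither clutter nor spawning, (5) forces $P_S|Z_t|<\gamma_t(1)$. The stationary model itself produces $\gamma(1)/(1-P_S)$ measurements on average, so (5) does not describe typical data when $P_S>1/2$. The next result has no such restriction.

### C. Convergence Without Mixing

Consider a family of models indexed by a real number $n\ge1$.

- **(D1)** The model is time-homogeneous, with no spawning and $\sigma=\sup P_S<1$. The birth intensity is $n\gamma$, the clutter intensity is $n\kappa$, and the filter starts from $nD_0$. Conditions (C1) and (C3) hold for $\gamma$ and $\Phi$, with constants independent of $n$.
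- **(D2)** The observation space $\mathcal Z$ is a compact metric space with a finite reference measure $dz$. The function $\kappa$ is continuous, the map $z\mapsto\psi_z$ is continuous in the supremum norm, and $\kappa(z)+\gamma(\psi_z)>0$ for all $z$.
- **(D3)** The data are generated by this model in its stationary regime. Births and clutter are independent Poisson processes at each integer time, and targets survive, move and are observed independently.

Condition (D2) implies (C2). Nothing is assumed about the motion kernel, which may be deterministic. For example, these conditions cover linear Gaussian motion on $\mathbb R^d$, with linear Gaussian measurements recorded in a compact window and uniform clutter.

The stationary target intensity is $n\mu_*$, where $\mu_*=\sum_{j\ge0}\gamma\Phi^j$. Dividing all intensities and particle weights by $n$ gives recursion (2), and the same algorithm, with birth $\gamma$, clutter $\kappa$ and

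$$Y_t=\frac1n\sum_{z\in Z_t}\delta_z .$$

Lemmas 4 and 5 use these units. Write $Y^\mu(dz)=y_\mu(z)dz$ and $Y^*=Y^{\mu_*}$, so that $EY_t=Y^*$. Put

$$H=1+H_0+\frac{B_1+Y^*(1)}{1-\alpha}.$$

Given $\varepsilon\in(0,1]$ and a finite set $\mathcal H$ of functions bounded by one, call a time $t\ge1$ *good* if

$$H_t\le H\quad\text{and}\quad|(Y_t-Y^*)(h)|\le\varepsilon\ \text{ for all }h\in\mathcal H,$$

and *bad* otherwise.

**Lemma 4.** Under (D1) and (D2) there are $\varepsilon$, $\mathcal H$ and $C_0$, independent of $n$, such that $\Lambda_{s,t}\le C_0\sigma^{(t-s)/4}$ whenever all times in $[s,t]$ are good.

**Lemma 5.** Under (D1)–(D3), fix $\varepsilon$ and $\mathcal H$. There are numbers $\chi_n\to0$, and for each $m\ge1$ a constant $C_m$ independent of $n$, such that for every finite set $I$ of positive times,

$$P(\text{all times in }I\text{ are bad})\le\chi_n^{|I|},\qquad E\prod_{t\in I}\ell_t^m\le C_m^{|I|}.$$

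**Theorem 2.** Assume (D1)–(D3). For each $r\ge2$ there are $n_0$ and $C$ such that, in the original units,

$$\sup_{t\ge0}\mathcal E_t\le\frac{Cn}{\sqrt N}\qquad\text{for all }n\ge n_0\text{ and }N\ge1 .$$

The expected number of targets is proportional to $n$. The error per target is therefore $O(N^{-1/2})$, uniformly in time and in $n\ge n_0$, where $N$ bounds from below the *total* number of particles.

**Proposition 1.** There is a model satisfying (D1)–(D3) such that, for $n=1$, $r=2$, the prior proposals and $N_t=M_t=N$,

$$\liminf_{N\to\infty}N\mathcal E_t^2\ge c\,(1.7)^t\qquad(t\ge1)$$

for some $c>0$. Thus the condition $n\ge n_0$ cannot be dropped.

### D. Convergence Under Mixing

We return to the general model, with spawning and time dependence allowed. The data need not come from the model.

- **(M)** $\Phi_t(x,dy)=k_t(x,y)\gamma_t(dy)$, where $0\le k_t\le A$, and for some $K\ge1$ and all $x,x',y,y'$,
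$$k_t(x,y)\,k_t(x',y')\le K^2\,k_t(x,y')\,k_t(x',y).$$

Without spawning, (M) holds for every $P_S$ if the densities satisfy $f_t(y|x)\le A\gamma_t(y)$ and the usual mixing condition $f_t(y|x)\le Kf_t(y|x')$. Put

$$\tau=\frac{K-1}{K+1},\qquad\lambda_K=\max(1,2\tau),\qquad\theta_t=\frac{AH_t}{1+AH_t}.$$

Then $\lambda_K=1$ exactly when $K\le3$.

**Lemma 6.** Under (M), for $s<t$,
$$\Lambda_{s,t}\le2AH_t\prod_{u=s+1}^{t-1}(\lambda_K\theta_u).$$

**Theorem 3.** Assume (M). Let the data be deterministic or random, with $\sup_tE|Z_t|^{6r}<\infty$. Then

$$\mathcal E_t\le\frac{C\lambda_K^{\,t}}{\sqrt N}\qquad\text{for all }t\ge0\text{ and }N\ge1.$$

In particular, the bound is uniform in time if $K\le3$.

The likelihood, the clutter and the number of measurements affect $C$, but not the growth rate.

**Theorem 4.** Let $K>3$ and $1<\lambda_0<\lambda_K$. There is a time-homogeneous four-state model satisfying (C1)–(C3) and (M), with the following properties. It has $P_D=1$, no clutter, no spawning, and strictly positive $f$, $g$, $\gamma$ and $P_S$. The same two measurements arrive at every scan. For some $\lambda>\lambda_0$ and $c>0$, and all large $N$, the algorithm with the prior proposals and $N_0=N$ satisfies

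$$\mathcal E_t\ge\frac{c\lambda^t}{\sqrt N}\qquad\text{whenever }\lambda^t\le c\sqrt N.$$

Consequently $\liminf_{N\to\infty}\sup_t\mathcal E_t>0$. The exact recursion for this model has at least three fixed points.

## VI. Discussion

Two different mechanisms stop errors from accumulating. With many targets and data from the model, the update multiplier approaches one. The death of targets then removes old errors, whatever the motion. With arbitrary data, an update can double a relative error, while prediction reduces its oscillation by the factor $(K-1)/(K+1)$. These effects balance at $K=3$. Beyond that value the PHD filter, unlike a single-target filter, may fail to forget its initial condition.

The threshold $n_0$ is not explicit and may be large. The example in Theorem 4 uses chosen data and a state-dependent survival probability. It does not decide what happens for $K>3$ with model-generated data and a moderate number of targets. All the bounds concern the distance to the exact PHD recursion, which is itself an approximation to the multi-target Bayes filter.

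## Appendix I
## Proofs of the Error Propagation Bounds

We first record a perturbation identity. Let $\eta\ge\gamma_t$, let $\eta'$ be any finite positive measure, and put $\beta=\eta'-\eta$. Since $y_{\eta'}(z)\pi_z[\eta']=\psi_z\eta'$,

$$\pi_z[\eta']-\pi_z[\eta]=\frac{\psi_z\beta-\beta(\psi_z)\pi_z[\eta']}{y_\eta(z)}.\tag{6}$$

By (C2), this has norm at most $2R\|\beta\|$. Integrating against $Y_t$ gives

$$\Psi_t\eta'-\Psi_t\eta=G[\eta,Y_t]\,\beta-\int\frac{\beta(\psi_z)}{y_\eta(z)}\,\pi_z[\eta']\,Y_t(dz).\tag{7}$$

We have $\|G[\eta,Y_t]\|\le1+RY_t(1)$ and $\|\pi_z[\eta']\|\le1$, so

$$\|\Psi_t\eta'-\Psi_t\eta\|\le(1+2RY_t(1))\|\beta\|.\tag{8}$$

If $\eta$ is deterministic, Minkowski's inequality gives (8) for $\|\cdot\|_r$ as well.

Now take $\eta=\gamma_t+D\Phi_t$ and define

$$J_t(D)\delta=G[\eta,Y_t]\,(\delta\Phi_t)-\int\frac{\delta(\Phi_t\psi_z)}{y_\eta(z)}\,\pi_z[\eta]\,Y_t(dz).\tag{9}$$

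For $\delta=D'-D$, equations (6) and (7) give

$$\|S_tD'-S_tD-J_t(D)\delta\|\le2R\sigma\|\delta\|\int\frac{|\delta(\Phi_t\psi_z)|}{y_\eta(z)}\,Y_t(dz).\tag{10}$$

The right side is $O(\|\delta\|^2)$. Thus $J_t(D)$ is the derivative of $S_t$, and $J_{s,t}(D)$ is the composition of these operators along the trajectory from $D$. As $\mathcal C_s$ is convex, $S_{s,t}$ is $\Lambda_{s,t}$-Lipschitz on it in total variation.

Finally, $(J_{s,t}(D)\delta)(\varphi)=\delta(h)$ for a bounded function $h$ that does not depend on $\delta$. Testing on point masses shows that $\|h\|\le\Lambda_{s,t}\|\varphi\|$. For deterministic $D\in\mathcal C_s$ it follows that

$$\|J_{s,t}(D)\delta\|_r\le\Lambda_{s,t}\|\delta\|_r.\tag{11}$$

### A. Proof of Lemma 0

Condition on the past, and put $\eta=\gamma_t+D^N_{t-1}\Phi_t$. Let $\|\varphi\|\le1$. Before any cap, $\eta_t^N(\varphi)$ is a sum of independent terms and has mean $\eta(\varphi)$. There are $M_t$ terms bounded by $B_1/M_t$, and $N_{t-1}$ terms bounded by $B_2H_{t-1}/N_{t-1}$. Hence

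$$\|\eta_t^N-\eta\|_r\le C(1+H_{t-1})/\sqrt N .$$

The cap moves $\eta^N_t$ by at most $|\eta^N_t(1)-\eta(1)|$ in total variation, so it at most doubles this bound. By (8), the update multiplies the bound by at most $1+2RH_t$. Resampling adds at most $CH_t/\sqrt N$, by the same moment inequality applied conditionally on Step 2. Initialization is treated like resampling. ∎

### B. Proof of Lemma 1

The one-step bounds follow from (8) and (9). Put $\bar D_0=D_0$ and $\bar D_s=S_sD^N_{s-1}$ for $s\ge1$. Then

$$D_t^N-D_t=\sum_{s=0}^t\big(S_{s,t}D_s^N-S_{s,t}\bar D_s\big).$$

Given the past up to time $s-1$, the measure $\bar D_s$ is deterministic, and both $\bar D_s$ and $D^N_s$ lie in $\mathcal C_s$. By Lemma 0, the $s$th term has norm at most $\Gamma_{s,t}\epsilon_s/\sqrt N$. ∎

### C. Proof of Lemma 2

Fix $s$, a deterministic $D\in\mathcal C_s$ and a random $D'\in\mathcal C_s$. Put $\delta_u=S_{s,u}D'-S_{s,u}D$ and $e_u=\|\delta_u\|_r$. The Lipschitz bound gives $\|\delta_u\|\le2HC_0\rho^{u-s}$ for every outcome.

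Take all derivatives along the trajectory from $D$, and put $\zeta_{u+1}=\delta_{u+1}-J_{u+1}\delta_u$. In (10), bound $\|\delta_u\|$ as above and bound the integral in $L^r$ by $R\sigma He_u$. This gives

$$\|\zeta_{u+1}\|_r\le C'\rho^{u-s}e_u,\qquad C'=4R^2\sigma^2H^2C_0 .$$

We have $\delta_t=J_{s,t}\delta_s+\sum_{u=s}^{t-1}J_{u+1,t}\zeta_{u+1}$. By (11), the numbers $x_u=\rho^{-(u-s)}e_u$ satisfy

$$x_t\le C_0x_s+\frac{C_0C'}{\rho}\sum_{u=s}^{t-1}\rho^{u-s}x_u .$$

The coefficients are summable, so the discrete Gronwall inequality yields

$$x_t\le C_0\exp\Big(\frac{C_0C'}{\rho(1-\rho)}\Big)x_s .\qquad∎$$

### D. Proof of Lemma 3

Write $D_u=S_{s,u}D$, $G_u=G[\eta_u,Y_u]$ and $\pi_z=\pi_z[\eta_u]$.

*Perturbations with a density.* Suppose that $\delta\Phi_u=h\eta_u$ with $h$ bounded. By (9), $J_u\delta=\tilde fD_u$, where

$$\tilde f(x)=\frac1{G_u(x)}\Big[\nu(x)h(x)+\int\frac{\psi_z(x)}{y_{\eta_u}(z)}\big(h(x)-\pi_z(h)\big)Y_u(dz)\Big],\tag{12}$$

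and $\tilde f=0$ where $G_u=0$. So $\tilde f(x)$ is a weighted average of $h(x)$ and the numbers $h(x)-\pi_z(h)$. Since $\pi_z(1)\le1$,

$$\pi_z\big((h-\pi_z(h))^2\big)=\pi_z(h^2)-(2-\pi_z(1))\pi_z(h)^2\le\pi_z(h^2).$$

Jensen's inequality then gives

$$D_u(\tilde f^2)\le\eta_u(\nu h^2)+\int\pi_z(h^2)Y_u(dz)\le\|G_u\|\,\eta_u(h^2).$$

If $\delta=fD_{u-1}$ with $f$ bounded, such an $h$ exists because $D_{u-1}\Phi_u\le\eta_u$. By the Cauchy–Schwarz inequality,

$$\eta_u(h^2)=D_{u-1}(f\,\Phi_uh)\le\big(\sigma D_{u-1}(f^2)\big)^{1/2}\eta_u(h^2)^{1/2}.$$

Therefore $D_u(\tilde f^2)\le\rho^2D_{u-1}(f^2)$. Iterating, and using that all masses are at most $H$, we obtain

$$\|J_{u,t}(fD_u)\|\le H\rho^{t-u}\|f\|,\tag{13}$$

where the left side is the derivative along the trajectory applied to the measure $fD_u$.

*General perturbations.* Write (9) as $J_u=Q_u-V_u$, where $Q_u\delta=G_u\,(\delta\Phi_u)$. Then $\|Q_u\|\le\rho^2$. Since $\int\pi_zY_u(dz)\le D_u$, we have $V_u\delta=fD_u$ with $\|f\|\le R\sigma\|\delta\|$. Expanding according to the first factor $V_u$ that is applied,

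$$J_{s,t}=Q_t\cdots Q_{s+1}-\sum_{u=s+1}^tJ_{u,t}V_uQ_{u-1}\cdots Q_{s+1}.$$

By (13),

$$\|J_{s,t}\|\le\rho^{2(t-s)}+R\sigma H\sum_{u=s+1}^t\rho^{t-u}\rho^{2(u-1-s)} .$$

Summing the geometric series gives the result. ∎

### E. Proof of Theorem 1

By (C3), $H_t$ is bounded. Every predicted measure $\eta$ in (2) dominates $\gamma_t$, so $G[\eta,Y_t]\le G[\gamma_t,Y_t]$. By (5), Lemma 3 applies to every trajectory with a common $\rho<1$. Lemma 2 gives $\Gamma_{s,t}\le C\rho^{t-s}$, and (4) completes the proof. ∎

## Appendix II
## Proofs of Convergence Without Mixing

All measures in this appendix are divided by $n$, and no constant depends on $n$.

### A. Proof of Lemma 4

Let $H'=\gamma(1)+H+\mu_*(1)$, and let $\mathcal P$ be the set of measures $\eta\ge\gamma$ of mass at most $H'$.

*Step 1: bounds on the multiplier.* For $\eta\in\mathcal P$ we have $y_\gamma\le y_\eta\le(1+RH')y_\gamma$. Also $\nu+\int\psi_z\,dz=1$. With $c=1/(1+RH')$, it follows that for $\eta,\mu,\mu'\in\mathcal P$,

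$$G[\eta,Y^\eta]=1,\qquad G[\eta,Y^\mu]\ge c,\qquad\|G[\eta,Y^\mu]-G[\eta,Y^{\mu'}]\|\le R\|\mu-\mu'\|.\tag{14}$$

By (D2), the functions $z\mapsto\psi_z(x)/(Ry_\eta(z))$, for $x\in\mathcal X$ and $\eta\in\mathcal P$, are equicontinuous and bounded by one. By the Arzelà–Ascoli theorem this family contains a finite $\varepsilon$-net, which we take as $\mathcal H$. At a good time $Y_t(1)\le H$, so

$$\sup_{\eta\in\mathcal P}\|G[\eta,Y_t]-G[\eta,Y^*]\|\le\varepsilon_1:=R(1+H+Y^*(1))\,\varepsilon.\tag{15}$$

We require $\varepsilon_1\le c/2$, and reduce $\varepsilon$ further in Step 4.

*Step 2: two entropy inequalities.* For finite measures $\mu\ll\eta$, put

$$\mathrm{KL}(\mu|\eta)=\mu\Big(\log\frac{d\mu}{d\eta}\Big)-\mu(1)+\eta(1).$$

This divergence is jointly convex and homogeneous, and it decreases on passing to marginals. Hence

$$\mathrm{KL}(\gamma+\mu\Phi\,|\,\gamma+D\Phi)\le\mathrm{KL}(\mu\otimes\Phi\,|\,D\otimes\Phi)\le\sigma\,\mathrm{KL}(\mu|D).\tag{16}$$

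For the last inequality, put $v=d\mu/dD$. The middle term is $D\big((v\log v-v+1)\Phi1\big)$, and $v\log v-v+1\ge0$.

Next, for $\mu,\eta\in\mathcal P$ with finite divergence and $G^\circ=G[\eta,Y^\mu]$,

$$\mathrm{KL}(\mu|G^\circ\eta)\le\mathrm{KL}(\mu|\eta).\tag{17}$$

To see this, put $w=y_\mu/y_\eta$. Jensen's inequality gives $\log G^\circ\ge\int\psi_z\log w(z)\,dz$. The left side of (17) minus the right side is

$$\begin{aligned}-\mu(\log G^\circ)+\eta(G^\circ-1)&\le\int\big[-(y_\mu-\kappa)\log w+(y_\eta-\kappa)(w-1)\big]dz\\&=-\int y_\eta\,(w\log w-w+1)\,dz-\int\kappa\,(w-1-\log w)\,dz\le0 .\end{aligned}$$

*Step 3: every trajectory approaches $\mu_*$.* Let all times in $[s,t]$ be good, and let $D\in\mathcal C_s$. For $1\le j\le t-s$, let $\eta_j\in\mathcal P$ be the predicted measure at time $s+j$ on the trajectory from $D$.

The divergence $\mathrm{KL}(\mu_*|\eta_j)$ may be infinite, so we compare $\eta_j$ with $\mu_j=\sum_{i<j}\gamma\Phi^i\in\mathcal P$ instead. These measures satisfy $\mu_{j+1}=\gamma+\mu_j\Phi$ and $\|\mu_*-\mu_j\|\le H'\sigma^j$. Put $d_j=\mathrm{KL}(\mu_j|\eta_j)$. Since $\mu_1=\gamma\le\eta_1$, we have $d_1\le H'$.

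Let $G_j=G[\eta_j,Y_{s+j}]$ and $G_j^\circ=G[\eta_j,Y^{\mu_j}]$. By (14) and (15), both are at least $c/2$, and $\|G_j-G_j^\circ\|\le\varepsilon_1+RH'\sigma^j$. Thus (17) gives

$$\mathrm{KL}(\mu_j|G_j\eta_j)=\mathrm{KL}(\mu_j|G^\circ_j\eta_j)+\mu_j\Big(\log\frac{G_j^\circ}{G_j}\Big)+\eta_j(G_j-G^\circ_j)\le d_j+C(\varepsilon_1+\sigma^j),$$

where $C$ does not depend on $\varepsilon_1$. By (16), $d_{j+1}\le\sigma\big(d_j+C(\varepsilon_1+\sigma^j)\big)$, and so

$$d_j\le C(\varepsilon_1+j\sigma^{j-1}).$$

The inequality $v\log v-v+1\ge(\sqrt v-1)^2$ and the Cauchy–Schwarz inequality give $\|\mu_j-\eta_j\|^2\le4H'd_j$. Hence

$$\|\eta_j-\mu_*\|\le C(\varepsilon_1+j\sigma^{j-1})^{1/2}.$$

*Step 4: contraction.* By (14) and (15), $\|G_j\|\le1+\varepsilon_1+R\|\eta_j-\mu_*\|$. We can therefore choose $\varepsilon$ and $j_0$, independently of $D,s,t$ and $n$, so that $\|G_j\|\le\sigma^{-1/2}$ for $j>j_0$. From time $s+j_0$ onwards, Lemma 3 applies with $\rho=\sigma^{1/4}$. Each of the at most $j_0$ earlier steps contributes a factor of at most $\bar\ell=(1+\sigma)(1+2RH)$. ∎

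### B. Proof of Lemma 5

*An exponential moment bound.* Fix $\beta_0>0$ with $\sigma e^{\beta_0}<1$. We claim that if $\|h_u\|\le\beta_u\le\beta_0$, with only finitely many $\beta_u$ nonzero, then

$$\log E\exp\Big(n\sum_u(Y_u-Y^*)(h_u)\Big)\le Cn\sum_u\beta_u^2.\tag{18}$$

The targets born at time $v$, marked with their paths and measurements, form a Poisson process. These processes are independent for different $v$. The targets that live for exactly $l$ scans have total intensity at most $n\gamma(1)\sigma^{l-1}$.

For such a target, let $X$ be the sum of $h_u(z_u)$ over its measurements. Then

$$e^X-1-X\le X^2e^{|X|}\le le^{l\beta_0}\sum_{u=v}^{v+l-1}\beta_u^2 .$$

Apply Campbell's formula and sum over $v$ and $l$. The targets contribute at most

$$n\gamma(1)\sum_{l\ge1}l^2e^{l\beta_0}\sigma^{l-1}\sum_u\beta_u^2 .$$

The clutter contributes at most $ne^{\beta_0}\big(\int\kappa\,dz\big)\sum_u\beta_u^2$. This proves (18).

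*Bad times.* By (3), $EH_t\le H-1$ and

$$H_t-EH_t=\sum_{u=1}^t\alpha^{t-u}(Y_u-Y^*)(1),$$

with $0^0=1$. So if $t$ is bad, one of $2|\mathcal H|+1$ fixed inequalities $X_t>\varepsilon$ holds. In each of them, $X_t=\sum_{u=1}^t(Y_u-Y^*)(h_{t,u})$ with $\|h_{t,u}\|\le\alpha^{t-u}$.

Choose one such inequality for each $t\in I$. The numbers $b_u=\sum_{t\in I,\,t\ge u}\alpha^{t-u}$ satisfy $b_u\le(1-\alpha)^{-1}$ and $\sum_ub_u^2\le|I|(1-\alpha)^{-2}$. For a small fixed $\beta>0$, Markov's inequality and (18) give

$$P\Big(\sum_{t\in I}X_t>\varepsilon|I|\Big)\le\exp\Big(-n|I|\Big(\beta\varepsilon-\frac{C\beta^2}{(1-\alpha)^2}\Big)\Big)\le e^{-n|I|\beta\varepsilon/2}.$$

A union bound over the choices proves the first assertion, with $\chi_n=(2|\mathcal H|+1)e^{-n\beta\varepsilon/2}$.

*Moments.* We have $\ell_t^m\le C'_me^{\beta_0Y_t(1)}$ for some constant $C_m'$. The second assertion follows from (18) with $h_t=\beta_0/n$ for $t\in I$. ∎

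### C. Proof of Theorem 2

By Lemmas 4 and 2, $\Gamma_{s,t}\le C_1\sigma^{(t-s)/4}$ whenever all times in $[s,t]$ are good. Fix $L$ with $\bar\ell C_1\sigma^{(L-1)/4}\le1/2$. If the times $v+1,\dots,v+L$ are all good, then

$$\Gamma_{v,v+L}\le\ell_{v+1}\Gamma_{v+1,v+L}\le1/2 .$$

Given $s\le t$, divide $\{s+1,\dots,t\}$ into $k=\lfloor(t-s)/L\rfloor$ consecutive blocks of length $L$ and a remainder. Call a block bad if it contains a bad time. Let $W_j$ be the product of the $\ell_u$ over block $j$, and let $W'$ be the product over the remainder. Submultiplicativity gives $\Gamma_{s,t}\le UW'$, where

$$U=2^{-k}\prod_{j\text{ bad}}2W_j .$$

By Lemma 5, any given set $\mathcal J$ of blocks is entirely bad with probability at most $(L\chi_n)^{|\mathcal J|}$. Also $E\prod_{j\in\mathcal J}(2W_j)^{4r}\le C^{|\mathcal J|}$. Summing over the possible sets of bad blocks and using the Cauchy–Schwarz inequality,

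$$EU^{2r}\le2^{-2rk}\sum_{\mathcal J}(CL\chi_n)^{|\mathcal J|/2}=2^{-2rk}\big(1+\sqrt{CL\chi_n}\big)^k .$$

Choose $n_0$ so that $CL\chi_n\le1$ for $n\ge n_0$. Then $\|U\|_{L^{2r}}\le2^{-k/2}$.

By Lemma 5 and (3), every moment of $W'$ and of $\epsilon_s$ is bounded uniformly in $s,t$ and $n$. Hence $\|UW'\epsilon_s\|_{L^r}\le C2^{-k/2}$. Apply (4) conditionally on the data, and then Minkowski's inequality over the data, to get

$$\|D_t^N-D_t\|_r\le\frac C{\sqrt N}\sum_{s=0}^t2^{-\lfloor(t-s)/L\rfloor/2}\le\frac{C'}{\sqrt N}.$$

Multiplying by $n$ restores the original units. ∎

### D. Proof of Proposition 1

Let $\mathcal X=\{-1,1\}^{\mathbb N}$, and let $D_0$ be the law of independent fair signs $(x_1,x_2,\dots)$. Targets move by the left shift, with $P_S=\sigma=0.9$. Take $\gamma=bD_0$ with $b=0.01$. The sensor reports $x_1$, with $P_D=1$ and no clutter. Conditions (D1) and (D2) hold, and we generate the data as in (D3).

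With probability at least $c(\sigma e^{-b})^t$, each of the scans $1,\dots,t$ contains exactly one measurement. Indeed, it suffices that one target is present at time 1, that it survives, and that no others are born. Fix such data.

Every predicted PHD up to time $t$ equals $(\sigma+b)D_0$. So $D_t(\varphi)=0$ for $\varphi(x)=x_2$.

Each particle at time $t$ descends from a *root*, which is an initial or a birth particle. Let $w_i$ be the total weight descending from root $i$. On these descendants, $\varphi$ equals a coordinate of the root that the algorithm has not yet used. These coordinates are independent fair signs, independent of the weights. Hence

$$E[D_t^N(\varphi)^2]=E\sum_iw_i^2 .$$

An initial root has $w_i>0$ only if it agrees with all $t$ measurements. The expected number of such roots is $N2^{-t}$. If $w$ is the total weight descending from initial roots, the Cauchy–Schwarz inequality gives

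$$E\sum_iw_i^2\ge\frac{2^t(Ew)^2}N .$$

Add to the state a label that distinguishes initial targets from later births. In the exact recursion, the initial label has mass $\theta^t$ at time $t$, where $\theta=\sigma/(\sigma+b)$. By Lemma 1 for the labelled model, $Ew\to\theta^t$ as $N\to\infty$. Averaging over the data,

$$\liminf_{N\to\infty}N\mathcal E_t^2\ge c\,(2\theta^2\sigma e^{-b})^t ,$$

and $2\theta^2\sigma e^{-b}>1.7$. ∎

## Appendix III
## Proofs of the Mixing Threshold

### A. Proof of Lemma 6

Fix $D\in\mathcal C_s$, and use the notation of the proof of Lemma 3. For a bounded function $h$, let $[h]$ be the length of the smallest interval that contains $0$ and the range of $h$. Since $\pi_z$ has mass at most one, $\pi_z(h)$ lies in that interval. So (12) gives

$$\|\tilde f\|\le[h].\tag{19}$$

For any signed measure $\delta$, we have $\delta\Phi_{u+1}=h\eta_{u+1}$, where, with $k=k_{u+1}$,

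$$h(y)=\frac{\delta(k(\cdot,y))}{1+D_u(k(\cdot,y))}.$$

At the first step, $[h]\le2A\|\delta\|$. Hence $J_{s+1}\delta$ has a density bounded by $2A\|\delta\|$ with respect to $D_{s+1}$.

At later steps the perturbation has the form $fD_u$. Where $D_u(k(\cdot,y))=0$ we have $h(y)=0$. Elsewhere $h(y)=\vartheta(y)P_y(f)$, where $0\le\vartheta\le\theta_u$ and $P_y$ is the probability measure proportional to $k(\cdot,y)D_u$.

We recall the Birkhoff–Hopf bound. For a measurable set $B$, suppose that $p=P_y(B)>p'=P_{y'}(B)$. Put $v=\sqrt{p(1-p')}$ and $v'=\sqrt{p'(1-p)}$. Integrating (M) over $B\times B^c$ gives $v\le Kv'$, and the Cauchy–Schwarz inequality gives $v+v'\le1$. Therefore

$$p-p'=v^2-v'^2\le\frac{v-v'}{v+v'}\le\tau ,$$

and so $|P_y(f)-P_{y'}(f)|\le2\tau\|f\|$.

If $P_y(f)$ takes both signs, it follows that $[h]\le2\tau\theta_u\|f\|$. Otherwise $[h]\le\theta_u\|f\|$. By (19), the step from $u$ to $u+1$ multiplies the bound on the density by at most $\lambda_K\theta_u$. Finally, $D_t(1)\le H_t$. ∎

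### B. Proof of Theorem 3

First fix the data. Let $D\in\mathcal C_s$ be deterministic and $D'\in\mathcal C_s$ random, and put $\delta=D'-D$. By (8) and (M),

$$\|S_{s+1}D'-S_{s+1}D\|\le\ell_{s+1}\int|\delta(k_{s+1}(\cdot,y))|\,\gamma_{s+1}(dy).$$

The integral has $L^r$ norm at most $AB_1\|\delta\|_r$. Hence $\Gamma_{s,t}\le AB_1\ell_{s+1}\Lambda_{s+1,t}$.

Suppose that $m=t-s-2\ge1$, and let $W$ be the average of $1+AH_u$ over $u=s+2,\dots,t-1$. The arithmetic–harmonic mean inequality gives

$$\prod_{u=s+2}^{t-1}\theta_u\le\exp\Big(-\sum_{u=s+2}^{t-1}\frac1{1+AH_u}\Big)\le e^{-m/W}\le\frac{2W^2}{m^2}.$$

By Lemma 6,

$$\Gamma_{s,t}\,\epsilon_s\le\frac{C\lambda_K^{\,t}}{m^2}\,(1+H_{s-1})(1+H_s)(1+H_{s+1})H_tW^2 .$$

By (3) and (C3), the $H_u$ are bounded in $L^{6r}$, and hence so is $W$. By Hölder's inequality, the right side has $L^r$ norm at most $C\lambda_K^{\,t}/m^2$ over the data.

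The at most three terms of (4) with $t-s\le2$ are bounded in $L^r$ by using $\Gamma_{s,t}\le\prod_{u=s+1}^t\ell_u$. Summing over $s$ proves the theorem. ∎

### C. Proof of Theorem 4

It suffices to treat $r=2$.

*The model.* Let $\mathcal X=\{1,2\}\times\{+,-\}$, and let $D_0$ be the uniform probability measure. Take $\varepsilon,\omega\in(0,1/4)$ and $b=\varepsilon^2$.

- The birth mass is $b$ at each state.
- $P_S(1,\pm)=1/2$ and $P_S(2,\pm)=\omega$.
- $f(y|x)=K/(2K+2)$ if $x$ and $y$ have the same sign, and $1/(2K+2)$ otherwise.
- There are three measurement values, $z_+$, $z_-$ and $z_0$. The probability $g(z_\pm|x)$ is $\varepsilon$ at $(1,\pm)$, is $1/2$ at $(2,\mp)$, and is $\omega$ at the other two states. The remaining probability goes to $z_0$.

Let $P_D=1$, $\kappa=0$, and $Z_t=\{z_+,z_-\}$ for all $t$. Conditions (C1)–(C3) and (M) hold.

*Reduction to one dimension.* For a measure $D$, put $u_\pm=\frac12D(1,\pm)+\omega D(2,\pm)$. The predicted measure gives the same mass

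$$\eta_\pm=b+\frac{Ku_\pm+u_\mp}{2K+2}$$

to $(1,\pm)$ and to $(2,\pm)$. Define

$$\xi(D)=\frac{\eta_+-\eta_-}{\eta_++\eta_-}=\tau\,\frac{u_+-u_-}{4b+u_++u_-}\in(-\tau,\tau).\tag{20}$$

This is a Lipschitz function of $D$. Since $\kappa=0$ and $P_D=1$, rescaling the predicted measure does not change the update. So $S_tD$ depends only on $\xi(D)$, and $\xi(S_tD)=F(\xi(D))$ for a smooth odd function $F:(-1,1)\to(-\tau,\tau)$.

In the limiting case $\omega=0$, the updated masses at $(1,\pm)$ are

$$\frac{\varepsilon(1\pm\xi)}{\varepsilon(1\pm\xi)+(1\mp\xi)/2}.$$

At $\xi=0$ they equal $v=2\varepsilon/(1+2\varepsilon)$ and have derivatives $\pm2v(1-v)$. By (20),

$$F'(0)=\frac{2\tau v(1-v)}{4b+v},$$

which tends to $2\tau=\lambda_K$ as $\varepsilon\to0$. For fixed $\varepsilon$, $F'(0)$ is continuous in $\omega$ at zero. We may therefore fix $\varepsilon,\omega>0$ with $\lambda:=F'(0)>\lambda_0$.

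Since $F'(0)>1$ and $F(\tau)<\tau$, the function $F$ has fixed points $0$ and $\pm\xi_*$ with $\xi_*>0$. The corresponding updated measures are three distinct fixed points of the PHD recursion.

*Growth of the particle error.* Put $\xi_t=\xi(D^N_t)$ and $\zeta_t=\xi_t-F(\xi_{t-1})$. As $\mathcal X$ is finite, Lemma 0 gives $E[\zeta_t^2\,|\,\text{past}]\le C/N$. By Chebyshev's inequality and a union bound, there is a constant $A_1$ such that the event

$$\Omega=\big\{|\zeta_t|\le A_1\lambda^{t/2}/\sqrt N\ \text{ for all }t\ge1\big\}$$

has conditional probability at least $1/2$ given the initial sample.

Put $m=4A_1/(\sqrt\lambda-1)$ and $x_t=\sqrt N\lambda^{-t}\xi_t$. By (20) and the central limit theorem, $x_0$ converges in law to a nondegenerate centred normal variable. So for all large $N$, the event $\Omega'=\Omega\cap\{m\le x_0\le2m\}$ has probability at least some $c_0>0$.

Choose $C_2>0$ with $|F(\xi)-\lambda\xi|\le C_2\xi^2$ on $[-\tau,\tau]$. On $\Omega'$,

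$$|x_{u+1}-x_u|\le\frac{C_2x_u^2\lambda^{u-1}}{\sqrt N}+A_1\lambda^{-(u+1)/2}.$$

Suppose that $\lambda^t\le c_1\sqrt N$, where $c_1=(\lambda-1)/(36C_2m)$. If $|x_u|\le3m$ for all $u<t$, then

$$|x_t-x_0|\le\frac{9C_2m^2\lambda^t}{(\lambda-1)\sqrt N}+\frac m4\le\frac m2 .$$

By induction, $m/2\le x_t\le3m$ on $\Omega'$ for all such $t$.

Let $\varphi(i,\pm)=\pm P_S(i,\pm)$, so that $\|\varphi\|\le1$ and $D(\varphi)=u_+-u_-$. By symmetry $D_t(\varphi)=0$, and (20) gives $|D^N_t(\varphi)|\ge4b|\xi_t|$. Hence

$$\mathcal E_t\ge2bm\sqrt{c_0}\;\frac{\lambda^t}{\sqrt N}\qquad\text{whenever }\lambda^t\le c_1\sqrt N .$$

This is the stated bound, with $c=\min(c_1,2bm\sqrt{c_0})$. Taking the largest $t$ with $\lambda^t\le c\sqrt N$ gives $\sup_t\mathcal E_t\ge c^2/\lambda$ for all large $N$. ∎
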